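# How Close Are the Latent and Original Sticky Samplers? An Exact Convergence Rate and a Sharp Dimension-Free Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky samplers explore spike-and-slab posteriors by holding a coordinate at zero for an exponential time. Chin and Nishimura replaced this wait by a passage through a latent interval of width $w$. They proved that refreshing the latent position at rate $r\to\infty$ recovers the original sampler, in probability on a bounded time interval and without a rate. We prove convergence in total variation on path space, with exact rate $1/r$ and an explicit leading constant. We then remove the dependence on dimension and time horizon. For every continuously differentiable potential, the stationary variances of any additive functional under the two samplers have a ratio between $c$ and $1/c$, where $c=\coth(rw/2)-2/(rw)$. Both constants are optimal for every $r$. Consequently, the transition operators differ by at most $4/(rw)$ in $L^2$ norm at all times. Without refreshment no such comparison holds: even for a Gaussian slab, deterministic sticking can increase the asymptotic variance by an arbitrarily large factor.

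**Keywords:** spike and slab, zig-zag process, total variation, asymptotic variance.

## 1. Introduction

A Bayesian analysis can exclude a variable outright only if the prior gives its coefficient an atom at zero. The usual choice is the spike-and-slab prior (Mitchell and Beauchamp, 1988),
$$(1-p_{\rm slab})\,\delta_0(dx_i)+p_{\rm slab}\,\pi_{\rm slab}(x_i)\,dx_i .$$
The sticky sampler of Bierkens et al. (2023) handles the atom by pausing a coordinate of a piecewise-deterministic process for an exponential time whenever it hits zero. The construction has since been extended to dependent priors (van den Bergh and Marsman, 2026) and to submanifolds (Shiba, Hardcastle and Kamatani, 2026).

Chin and Nishimura (2025) spread the atom over an interval of width $w$, which they call a latent universe, so that the pause becomes deterministic. Their Theorem 2.1 links the two methods for $C^2$ potentials. If the position in the universe is redrawn at rate $r$, the samplers can be coupled so that their Skorokhod distance on $[0,T]$ tends to zero in probability as $r\to\infty$. This does not say how large $r$ must be, and it does not reach long-run quantities such as asymptotic variances. Their Theorem 2.2 compares the latter at $r=0$, for single-coordinate statistics of product targets. It favors the latent sampler, and they conjecture that the advantage holds more generally.

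In this article, we strengthen their limit theorem in two ways. We first find the exact rate of convergence in total variation on path space. Our main result then compares the variances of all additive functionals, at every $r>0$ and for arbitrarily correlated targets. Its constants depend on $rw$ alone and tend to one, which gives a limit theorem that is uniform in time, dimension and target.

We also show that both constants are optimal, and that the conjectured advantage at $r=0$ fails for statistics involving two coordinates.

Related qualitative results are classical for generalized semi-Markov processes. Their stationary laws often depend on holding times only through the means (Schassberger, 1978), and their path laws are weakly continuous in the holding-time laws (Whitt, 1980). Our use of resolvents together with velocity reversal follows Andrieu and Livingstone (2021). Their ordering requires a certain quadratic form to have a sign, whereas here neither sampler dominates the other.

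## 2. Comparing the latent and original sticky samplers

### 2.1. The two samplers

Throughout, the target is a probability measure
$$\pi(dx)\propto e^{-U(x)}\prod_{i=1}^d\{dx_i+w\,\delta_0(dx_i)\},\qquad U\in C^1(\mathbb R^d).$$
A spike-and-slab posterior has this form with $w=(1-p_{\rm slab})/\{p_{\rm slab}\pi_{\rm slab}(0)\}$. We make no convexity, moment or ergodicity assumption.

The *original sampler* is the sticky version of the zig-zag process of Bierkens, Fearnhead and Roberts (2019). It carries a velocity $v\in\{\pm1\}^d$. An unstuck coordinate moves with velocity $v_i$, which flips at rate $\{v_i\partial_iU(x)\}^+$. On hitting zero, the coordinate stays there for an exponential time of mean $w$ and then continues with the same $v_i$.

For the *latent sampler*, collapse $\tilde x\in\mathbb R^d$ to $x$ by $x_i=\operatorname{sign}(\tilde x_i)(|\tilde x_i|-w/2)^+$, and run the zig-zag process for the potential $\tilde U(\tilde x)=U(x)$. We call $a_i=v_i\tilde x_i+w/2$ the *depth* of coordinate $i$, which is stuck when $a_i\in[0,w)$. While it is stuck, its depth is redrawn uniformly from $(0,w)$ at rate $r\ge0$.

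For both samplers we write $z_t=(x_t,v_t)$, and we distinguish them by the labels $\mathrm O$ and $r$. Neither explodes, because speeds are bounded, rates are locally bounded, and a coordinate must flip between two sticking periods.

Our constants involve the function
$$c(\rho)=\coth(\rho/2)-2/\rho,\qquad c(0)=0. \tag{1}$$
For $\rho>0$ it satisfies $0<c(\rho)<1$ and $1-c(\rho)\le2/\rho$. By Lemma A.1, a latent sticking time has mean $w$ and variance $c(rw)w^2$.

### 2.2. The exact rate on a bounded time interval

Start both samplers from the same $z_0$, with any zero coordinates stuck at depth $0$. Let $P_T^r$ and $P_T^{\rm O}$ be the laws of $(z_t)_{t\le T}$. Let $N$ and $N'$ count the sticking periods that begin and end, respectively, in $[0,T)$. Let $S$ be the time spent stuck in $[0,T]$, summed over coordinates.

**Theorem 2.1.** *For all $r,T>0$,*
$$d_{\rm TV}(P_T^r,P_T^{\rm O})\le\frac{2\,\mathbb E_{\rm O}N}{rw}\le\frac{2d(1+T/w)}{rw}. \tag{2}$$
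*Moreover,*
$$\lim_{r\to\infty}rw\;d_{\rm TV}(P_T^r,P_T^{\rm O})=\mathbb E_{\rm O}\{(N+N'-S/w)^+\}\ \ge\ \mathbb E_{\rm O}N. \tag{3}$$

The proof is in Appendix A. Under a maximal coupling, the two trajectories are identical on $[0,T]$ outside an event whose probability is bounded by (2). Other initial depths add at most $e^{-r(w-a_i)}$ per initially stuck coordinate, since the first refreshment erases the depth. This contains Theorem 2.1 of Chin and Nishimura (2025) and requires one derivative fewer. By (3), the rate is exact whenever sticking before $T$ has positive probability.

### 2.3. A comparison free of dimension and time horizon

The limit (3) is at least the expected number of sticking periods, which is large in a long or high-dimensional run. Monte Carlo error does not suffer from this growth.

From now on both samplers are stationary, so that $z_t\sim\bar\pi=\pi\otimes\mathrm{Unif}\{\pm1\}^d$. An *additive functional* is a random variable of the form
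$$A=\sum_{k=1}^nf_k(z_{t_k})\qquad\text{or}\qquad A=\int_0^Tf(z_t)\,dt,$$
with deterministic times and real $f,f_k\in L^2(\bar\pi)$. This covers time averages and averages of thinned or weighted samples.

**Theorem 2.2.** *Let $r>0$ and $c=c(rw)$. For every target $\pi$ and every additive functional $A$,*
$$c\operatorname{Var}_{\rm O}(A)\le\operatorname{Var}_r(A)\le c^{-1}\operatorname{Var}_{\rm O}(A). \tag{4}$$

For example, an average of ten refreshments per sticking period keeps all these variances within a factor $1.25$ of their values under the original sampler.

The idea is to write the difference between the two resolvents as a sum of boundary terms, one for each universe. Each term is a product of two factors. One is controlled by the noise of the original sampler's exponential clock, and the other by the noise of refreshment. The second control comes from a sharp trace inequality, Lemma B.1. The noise contributions add over coordinates, so no factor of $d$ appears. Appendix B gives the details.

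Define the asymptotic variance and the transition operator by
$$\sigma^2(f)=\limsup_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(z_t)\,dt,\qquad K_tf(z)=\mathbb E\{f(z_t)\mid z_0=z\}.$$

**Corollary 2.3.** *For $r>0$ and $f\in L^2(\bar\pi)$ we have $c\,\sigma_{\rm O}^2(f)\le\sigma_r^2(f)\le c^{-1}\sigma_{\rm O}^2(f)$. In addition,*
$$\sup_{t\ge0}\|K_t^r-K_t^{\rm O}\|_{L^2(\bar\pi)\to L^2(\bar\pi)}\le\frac{2(1-c)}{1+c}\le\frac4{rw}.$$

*Proof.* The first claim is immediate. For the second, rewrite (4) as
$$|\operatorname{Var}_rA-\operatorname{Var}_{\rm O}A|\le\frac{1-c}{1+c}(\operatorname{Var}_rA+\operatorname{Var}_{\rm O}A).$$
Apply this to $A_\pm=h(z_0)\pm f(z_t)$ with $\|h\|=\|f\|=1$. Under either sampler, $\operatorname{Var}A_++\operatorname{Var}A_-\le4$ and $\operatorname{Var}A_+-\operatorname{Var}A_-=4\operatorname{Cov}\{h(z_0),f(z_t)\}$. The two covariances therefore differ by at most $2(1-c)/(1+c)$. Their difference is $\int h\,(K_t^r-K_t^{\rm O})f\,d\bar\pi$. ∎

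## 3. Extremal examples

### 3.1. Targets and statistics

Take $d=2$ and the log-concave slab given by
$$U(x)=\sum_{i=1}^2\frac{\{(|x_i|-\ell)^+\}^2}{2\epsilon^2},\qquad \ell\ge0,\ \epsilon>0. \tag{5}$$
The case $\ell=0$, $\epsilon=1$ is the standard normal slab. We consider the statistics
$$f_0(x)=\mathbf 1\{x_1=0\},\qquad f_1(x)=\operatorname{sign}(x_1x_2),$$
where $\operatorname{sign}(0)=0$. The two results below are proved in Appendix C.

### 3.2. Optimality of the constants

**Theorem 3.1.** *Fix $w>0$ and $r\ge0$. For the targets (5), with the convention $1/0=\infty$,*
$$\lim_{\ell\to\infty}\frac{\sigma_r^2(f_0)}{\sigma_{\rm O}^2(f_0)}=c(rw),\qquad \lim_{\epsilon\to0}\lim_{\ell\to\infty}\frac{\sigma_r^2(f_1)}{\sigma_{\rm O}^2(f_1)}=\frac1{c(rw)}.$$

Thus neither constant in (4) can be improved, for any value of $rw$.

### 3.3. The Gaussian slab without refreshment

**Theorem 3.2.** *For the standard normal slab and $r=0$, there is $\kappa>0$ such that $\sigma_0^2(f_1)\ge\kappa w\,\sigma_{\rm O}^2(f_1)>0$ for all sufficiently large $w$.*

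The loss is therefore at least of order $1/p_{\rm slab}$ for sparse priors. Intuitively, deterministic sticking makes each coordinate nearly periodic. The relative phase of two coordinates then changes slowly, and that phase determines whether they are nonzero together.

## 4. Discussion

The number $c(rw)$, which is the squared coefficient of variation of the sticking time, determines both the largest gain and the largest loss in variance relative to the original sampler. Any choice of $r$ that can gain a given factor on some problem can lose the same factor on another. Refreshment at a rate of order $1/w$ bounds the loss, and choosing such a rate requires no knowledge of the likelihood.

Our examples of a loss use a statistic of two coordinates, so they are consistent with Theorem 2.2 of Chin and Nishimura (2025). We have not decided whether their ordering holds for single-coordinate statistics of correlated targets. Nor have we treated the momentum refreshment limit that connects their Hamiltonian sampler to the latent one.

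## Appendix A: Proof of Theorem 2.1

Rescale space and time so that $w=1$. Let $F$ be the law of a latent sticking time $\varsigma$ started at depth $0$, and let $H_\lambda$ be the exponential law of rate $\lambda$. In this appendix $\|\cdot\|$ is the variation norm, so that $d_{\rm TV}(P,Q)=\|P-Q\|/2$. The properties of $F$ that we need are collected in Lemma A.1 below.

*Proof of Theorem 2.1.* Passage through a universe is independent of the other coordinates. Both samplers can therefore be built from a sequence of durations $\varsigma_1,\varsigma_2,\dots$ and independent randomness for the flips. The durations are assigned to sticking periods in the order these begin, with ties broken by index. They are i.i.d. with law $F$ for the latent sampler and $H_1$ for the original. Since $N\le d+N'$ and the original sampler releases coordinates at total rate at most $d$, we have $\mathbb E_{\rm O}N\le d(1+T)$.

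We replace the durations one at a time. Let $P^k$ be the path law when the first $k$ durations have law $H_1$ and the rest have law $F$. The event $\{N\ge k\}$ does not depend on $\varsigma_k,\varsigma_{k+1},\dots$, and off this event neither does the path. Hence $P^0=P_T^r$, $\|P^k-P_T^{\rm O}\|\le2\mathbb P_{\rm O}(N>k)\to0$, and
$$P^{k-1}-P^k=\int\Pi_k^r(t,\cdot)\,(F-H_1)(dt).$$
Here $\Pi_k^r(t,\cdot)$ is the path law restricted to $\{N\ge k\}$ when $\varsigma_k=t$, earlier durations have law $H_1$, and later ones have law $F$. Its mass is $\mathbb P_{\rm O}(N\ge k)$. Summing over $k$ and using $\|F-H_1\|\le4/r$ proves (2).

Define $\Pi_k^{\rm O}$ in the same way, but with exponential later durations. Fixing one duration leaves the expected number of periods at most $d(1+T)+1$. The same replacement argument therefore gives $\sup_t\|\Pi_k^r(t,\cdot)-\Pi_k^{\rm O}(t,\cdot)\|=O(1/r)$. By Lemma A.1,
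$$r(P^{k-1}-P^k)=\int\Pi_k^{\rm O}(t,\cdot)(2-t)H_1(dt)-\int\Pi_k^{\rm O}(t,\cdot)H_r(dt)+o(1)$$
in norm. Every term has norm at most a constant times $\mathbb P_{\rm O}(N\ge k)$, so we may sum over $k$ by dominated convergence.

The first terms sum to the measure whose density with respect to $P_T^{\rm O}$ is
$$W=\mathbb E_{\rm O}\Big\{\sum_{k\le N}(2-\varsigma_k)\,\Big|\,(z_t)_{t\le T}\Big\}=N+N'-S,$$
because each of the $N-N'$ unfinished periods has expected remaining length one. The second terms sum to a positive measure $Q_r$. Thus
$$r(P_T^r-P_T^{\rm O})=W\,P_T^{\rm O}-Q_r+o(1),$$
and the upper limit in (3) is at most $\mathbb E_{\rm O}W^+$.

For the lower limit, let $B_\delta$ be the event that $W>0$ and all $N$ periods have observed length greater than $\delta$. Then $Q_r(B_\delta)\le e^{-r\delta}\mathbb E_{\rm O}N\to0$. The lower limit is therefore at least $\mathbb E_{\rm O}(W\mathbf 1_{B_\delta})$, which increases to $\mathbb E_{\rm O}W^+$ as $\delta\downarrow0$. Finally, $\mathbb E_{\rm O}W=\mathbb E_{\rm O}N$ because $\varsigma_k$ is independent of $\{N\ge k\}$. ∎

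**Lemma A.1.** *For $w=1$ and $r>0$, the law $F$ has mean $1$ and variance $c(r)$. Moreover, $\|F-H_1\|\le4/r$, and as $r\to\infty$,*
$$\|r(F-H_1)-(2-t)H_1(dt)+H_r\|\to0.$$

*Proof.* Any unit time interval without refreshment forces an exit, so all moments are finite. Let $m_j(a)$ be the $j$th moment of the remaining time from depth $a$. Then
$$m_j'+r\Big(\int_0^1m_j-m_j\Big)=-jm_{j-1},\qquad m_j(1)=0,\qquad m_0=1.$$
Integration gives $m_j(0)=j\int_0^1m_{j-1}$, so the mean is $1$. Solving the equation gives $m_1(a)=(e^r-e^{ra})/(e^r-1)$, and hence $m_2(0)=2\int_0^1m_1=1+c(r)$.

Write $\bar F(t)=\mathbb P(\varsigma>t)$. Conditioning on the last refreshment before the exit gives
$$F(dt)=e^{-r}\delta_1(dt)+p(t)\,dt,\qquad p(t)=\int_0^{t\wedge1}re^{-rs}\bar F(t-s)\,ds\le1.$$
Therefore $\eta:=F-\bar F(t)\,dt$ equals $\eta_1-\eta_2$, where
$$\eta_1=e^{-r}\delta_1+\Big\{\int_0^{t\wedge1}re^{-rs}F((t-s,t])\,ds\Big\}dt,\qquad \eta_2=e^{-r(t\wedge1)}\bar F(t)\,dt.$$
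These positive measures have equal mass, since $\int\bar F=1$. As $0\le\bar F\le1$ and $e^{-r(t\wedge1)}$ is nonincreasing, that mass is at most $\int_0^1e^{-rt}dt\le1/r$. Taking Laplace transforms shows that
$$F-H_1=\eta-H_1*\eta. \tag{6}$$
Hence $\|F-H_1\|\le4/r$.

It follows that $\bar F(t)\to e^{-t}$ uniformly, and that $p(t)\to e^{-t}$ locally uniformly on $(0,\infty)$. The first fact gives $\|r\eta_2-H_r\|\to0$. The absolutely continuous part of $r\eta_1$ has density
$$\int_0^{r(t\wedge1)}e^{-u}\,rF((t-u/r,t])\,du.$$
Here $rF((t-u/r,t])$ is at most $u+1$ and tends to $ue^{-t}$, so the density tends to $e^{-t}$. The mass of $r\eta_1$ equals that of $r\eta_2$ and so tends to one, while its atom vanishes. Scheffé's lemma gives $\|r\eta_1-H_1\|\to0$. Substitute these limits into (6), using $H_1*H_1=tH_1(dt)$ and $\|H_1*H_r-H_1\|\to0$. ∎

## Appendix B: Proof of Theorem 2.2

Let $\mu$ be the probability measure on $\mathbb R^d\times\{\pm1\}^d$ with density proportional to $e^{-\tilde U}$. It collapses to $\bar\pi$. Let $\chi_i$ indicate that coordinate $i$ is stuck. On $\{\chi_i=1\}$ we use the coordinates $a=a_i$ and $y=(\tilde x_{-i},v)$. In these coordinates $\mu=da\,\nu_i(dy)$ for a finite measure $\nu_i$, and we write $\|\cdot\|_i$ for the norm of $L^2(\nu_i)$.

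Functions in this appendix are complex-valued. Set
$$\psi^\flat(\tilde x,v)=\psi(\tilde x,-v),\qquad\langle\psi,\varphi\rangle=\int\bar\psi\varphi\,d\mu,\qquad[\psi,\varphi]=\int\psi^\flat\varphi\,d\mu.$$

*Proof of Theorem 2.2.*

**Step 1: integration by parts.** We integrate along the flow, as in the invariance proofs of Chevallier et al. (2024) and Shiba, Hardcastle and Kamatani (2026).

Consider bounded measurable functions $\varphi$ that are locally Lipschitz along almost every line $t\mapsto(\tilde x+tv,v)$, apart from jumps on the faces $\{a_i=0\}$ and $\{a_i=w\}$. We require the derivative $D\varphi$ along the lines to be locally bounded. Let $\mathcal J(\varphi)$ be the sum, over all faces, of the $\nu_i$-integral of the jump (right limit minus left limit).

Take cutoffs $\zeta_n(\tilde x)=\zeta(\tilde x/n)$, where $\zeta$ is smooth, compactly supported, $[0,1]$-valued and equal to one near the origin. Integrate the derivative of $\zeta_n\varphi e^{-\tilde U}$ along each line, and then integrate over the lines. Each face parametrizes the lines with Jacobian $|v_i|=1$, and $D\zeta_n\to0$ uniformly. We obtain
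$$\lim_n\int\zeta_n(D\varphi-\varphi D\tilde U)\,d\mu=-\mathcal J(\varphi). \tag{7}$$

Let $\Phi_j$ flip $v_j$, and define
$$\lambda_j=(v_j\partial_j\tilde U)^+,\qquad\mathcal A\varphi=D\varphi+\sum_j\lambda_j(\varphi\circ\Phi_j-\varphi).$$
Almost everywhere, $\lambda_j^\flat=\lambda_j\circ\Phi_j$ and $\sum_j(\lambda_j-\lambda_j^\flat)=D\tilde U$. Hence
$$\psi^\flat\mathcal A\varphi-(\mathcal A\psi)^\flat\varphi=D(\psi^\flat\varphi)-\psi^\flat\varphi D\tilde U+\sum_j\big\{\lambda_j\psi^\flat\,(\varphi\circ\Phi_j)-((\lambda_j\psi^\flat)\circ\Phi_j)\,\varphi\big\}.$$
The $j$th term of the last sum is odd under $\Phi_j$, so it vanishes on summing over $v$. If $\mathcal A\varphi$ and $\mathcal A\psi$ are bounded, (7) yields
$$[\psi,\mathcal A\varphi]-[\mathcal A\psi,\varphi]=-\mathcal J(\psi^\flat\varphi). \tag{8}$$
Similarly, $2\operatorname{Re}(\bar\varphi\mathcal A\varphi)\le\mathcal A|\varphi|^2$, and the right side has the same sum over $v$ as $D|\varphi|^2-|\varphi|^2D\tilde U$. Therefore
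$$2\operatorname{Re}\langle\varphi,\mathcal A\varphi\rangle\le-\mathcal J(|\varphi|^2). \tag{9}$$

**Step 2: the resolvent equations.** For $\operatorname{Re}q>0$ and bounded $f$, let $R_qf=\mathbb E\int_0^\infty e^{-qt}f\,dt$, where $f$ is evaluated along the process. This is a function of the initial state. Put
$$G=R_q^rf,\qquad g=R_q^{\rm O}h.$$
A latent state determines $x$, $v$ and the set of stuck coordinates, so we may regard $g$ as a function on the latent space as well.

Write $G_i(a)$ for the function $y\mapsto G(a,y)$, and let $M_i=w^{-1}\int_0^wG_i(a)\,da$. The function $g(a,y)$ has a common value $g_i^0(y)$ for $0\le a<w$. Let $g_i^+(y)$ be its value at $a=w$, just after release, and let $\Delta_i=g_i^+-g_i^0$.

Along a line, let $\Lambda(s)$ be the total event rate and $\hat G(s)$ the mean value of $G$ just after an event at time $s$. Conditioning on the first event gives
$$G(0)=\int_0^te^{-qs-\int_0^s\Lambda}\{f(s)+\Lambda(s)\hat G(s)\}\,ds+e^{-qt-\int_0^t\Lambda}G(t).$$
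So $G$ is Lipschitz along lines, uniformly on compact sets, and has no jumps.

The same identity holds for $g$ until some coordinate reaches depth $w$. Indeed, until then the collapsed line is the path that the original sampler follows in the absence of random events. Thus the only jumps of $g$ are $\Delta_i$ on $\{a_i=w\}$. Consequently, the only jumps of $g^\flat$ are $-\Delta_i^\flat$ on $\{a_i=0\}$. Differentiating gives, almost everywhere,
$$qG-\mathcal AG+r\sum_i\chi_i(G-M_i)=f, \tag{10}$$
$$qg-\mathcal Ag-w^{-1}\sum_i\chi_i\Delta_i=h. \tag{11}$$
In particular, $\mathcal AG$ and $\mathcal Ag$ are bounded.

Integrating these equations and using (8) with $\psi=1$ gives $q\int G\,d\mu=\int f\,d\mu$ and $q\int g\,d\mu=\int h\,d\mu$. This holds for all bounded functions of the respective states. Hence $\mu$ and its collapsed image are invariant under our assumptions, in every dimension and for every $r\ge0$. From here on, $f$ and $h$ depend only on $(x,v)$.

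**Step 3: energy bounds and the boundary identity.** Pair (10) with $G$ and apply (9) to get
$$2\operatorname{Re}\langle f,G\rangle\ge2r\sum_i\int_0^w\|G_i(a)-M_i\|_i^2\,da. \tag{12}$$
Doing the same with (11) and $g$ gives
$$2\operatorname{Re}\langle h,g\rangle\ge\sum_i\int\big\{|g_i^+|^2-|g_i^0|^2-2\operatorname{Re}(\overline{g_i^0}\Delta_i)\big\}d\nu_i=\sum_i\|\Delta_i\|_i^2. \tag{13}$$

Next, $[g,\chi_i(G-M_i)]=0$, because $g^\flat$ does not depend on $a\in(0,w)$. Equations (8), (10) and (11) therefore give
$$[g,f]-[h,G]=\mathcal J(g^\flat G)+\sum_i\int\Delta_i^\flat M_i\,d\nu_i=\sum_i\int\Delta_i^\flat\{M_i-G_i(0)\}\,d\nu_i. \tag{14}$$

Finally, apply (8) to the two functions $R_q^rh$ and $R_q^rf$. Neither has jumps, and the refreshment term in (10) is symmetric for $[\cdot,\cdot]$. It follows that
$$[h,R_q^rf]=[R_q^rh,f]. \tag{15}$$

**Step 4: bounding the boundary values.** Fix $i$ and $0\le a,b\le w-t$. Start two latent samplers at $(a,y)$ and $(b,y)$, and drive them with the same randomness.

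If coordinate $i$ is refreshed before time $t$, they merge, and their collapsed paths agree forever. Otherwise their collapsed paths agree up to time $t$. In that case the other coordinates evolve as the $(d-1)$-dimensional latent sampler for $U|_{x_i=0}$, with $v_i$ fixed. Calling its semigroup $P_t^{(i)}$, we obtain
$$G_i(a)-G_i(b)=e^{-(q+r)t}P_t^{(i)}\{G_i(a+t)-G_i(b+t)\}.$$
By Step 2, $P_t^{(i)}$ preserves $\nu_i$, so it is a contraction of $L^2(\nu_i)$. For $d=1$ it is the identity. Thus
$$\|G_i(a+t)-G_i(b+t)\|_i\ge e^{rt}\|G_i(a)-G_i(b)\|_i.$$

The curve $G_i:[0,w]\to L^2(\nu_i)$ is continuous. On bounded sets of $y$, this follows from the Lipschitz property along lines and the $L^2$-continuity of translations. The remainder is uniformly small because $G$ is bounded and $\nu_i$ is finite. Lemma B.1 below now gives
$$\|M_i-G_i(0)\|_i^2\le\frac{(1-c)^2}{4c}\,2r\int_0^w\|G_i(a)-M_i\|_i^2\,da. \tag{16}$$

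**Step 5: comparing the resolvents.** Choose $f=\bar h^\flat$. Then $[g,f]=\langle h,R_q^{\rm O}h\rangle$, and (15) gives $[h,G]=\langle f,G\rangle=\langle h,R_q^rh\rangle$. Let $X$ and $Y$ be the real parts of these two numbers. They are nonnegative by (13) and (12).

Apply Cauchy–Schwarz to (14), followed by (13), (16) and (12):
$$|X-Y|\le(2X)^{1/2}\,\frac{1-c}{2\sqrt c}\,(2Y)^{1/2}=(c^{-1/2}-c^{1/2})\sqrt{XY}.$$
After squaring, this reads $(Y-cX)(Y-X/c)\le0$. Hence, for every bounded complex $h$ and every $q$ with $\operatorname{Re}q>0$,
$$c\operatorname{Re}\langle h,R_q^{\rm O}h\rangle\le\operatorname{Re}\langle h,R_q^rh\rangle\le c^{-1}\operatorname{Re}\langle h,R_q^{\rm O}h\rangle. \tag{17}$$

**Step 6: from resolvents to variances.** Both samplers are stationary and stochastically continuous, so $t\mapsto f(z_t)$ is $L^2$-continuous for $f\in L^2(\bar\pi)$. By Riemann sums and $L^2$ approximation, it suffices to treat $A=\sum_kf_k(z_{t_k})$ with bounded centered $f_k$.

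For either sampler, let $\Gamma_{jk}(t)=\mathbb E\{f_j(z_0)f_k(z_t)\}$, extended by $\Gamma_{jk}(-t)=\Gamma_{kj}(t)$. For $\delta>0$ set
$$C_\delta(u)=\sum_{j,k}e^{-\delta|u+t_k-t_j|}\Gamma_{jk}(u+t_k-t_j),\qquad h_\omega=\sum_ke^{\mathrm i\omega t_k}f_k.$$
The function $C_\delta$ is continuous and integrable, and
$$\int e^{-\mathrm i\omega u}C_\delta(u)\,du=2\operatorname{Re}\langle h_\omega,R_{\delta+\mathrm i\omega}h_\omega\rangle\ge0.$$
Since the transform is nonnegative, Fourier inversion applies and gives
$$C_\delta(0)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\langle h_\omega,R_{\delta+\mathrm i\omega}h_\omega\rangle\,d\omega.$$
Integrate (17) over $\omega$ and let $\delta\downarrow0$. As $C_\delta(0)\to\operatorname{Var}A$, this proves (4). ∎

**Lemma B.1.** *Let $r>0$ and $c=c(rw)$. Let $G$ be a continuous map from $[0,w]$ into a Hilbert space such that*
$$\|G(a+t)-G(b+t)\|\ge e^{rt}\|G(a)-G(b)\|\qquad(t\ge0,\ \ 0\le a,b\le w-t).$$
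*Then its average $M$ satisfies*
$$\|M-G(0)\|^2\le\frac{(1-c)^2}{4c}\,2r\int_0^w\|G(a)-M\|^2\,da.$$

*Proof.* For $0<s\le w$, let $M(s)$ be the average of $G$ over $[0,s]$, and put
$$I(s)=M(s)-G(0),\qquad J(s)=G(s)-M(s),\qquad V(s)=\int_0^s\|G(a)-M(s)\|^2da.$$
Differentiation gives the usual updating formulas for a mean and a sum of squares:
$$I'=J/s,\qquad V'=\|J\|^2. \tag{18}$$

The analogue of $V(s)$ for the window $[t,t+s]$ is
$$\frac1{2s}\iint_{[t,t+s]^2}\|G(a)-G(b)\|^2da\,db=\int_t^{t+s}\|G\|^2-\frac1s\Big\|\int_t^{t+s}G\Big\|^2.$$
By hypothesis it is at least $e^{2rt}V(s)$. Taking the right derivative at $t=0$ gives, for $s<w$,
$$\|J\|^2-\|I\|^2\ge2rV. \tag{19}$$

We compare $G$ with the scalar curve $G_0(a)=e^{ra}$, for which (19) is an equality. Define $\beta=I_0/J_0$ and $k=V_0/I_0^2$ from that curve. Then
$$\beta(s)=\frac{\int_0^1(1-u)e^{rsu}du}{\int_0^1ue^{rsu}du}=\frac{1-c(rs)}{1+c(rs)},\qquad2rk=\beta^{-2}-1.$$
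The mean of the density proportional to $e^{rsu}$ on $[0,1]$ increases with $s$. So $\beta$ decreases and $k'\ge0$.

Put $\theta=k\beta/s$. Differentiating $V_0=kI_0^2$ with (18) gives $k'\beta^2+2\theta=1$, and hence $0\le\theta\le1/2$. For $E=V-k\|I\|^2$ we now have
$$\begin{aligned}
E'&\ge\|J\|^2-k'\|I\|^2-\frac ks\big(\beta\|J\|^2+\beta^{-1}\|I\|^2\big)\\
&=(1-\theta)\big(\|J\|^2-\beta^{-2}\|I\|^2\big)\\
&\ge2r(1-\theta)E.
\end{aligned}$$
The last step uses (19) and $\beta^{-2}=1+2rk$. Since $E(0+)=0$, Gronwall's inequality gives $E\ge0$ on $(0,w]$. The claim follows because $2rk(w)=4c/(1-c)^2$. ∎

## Appendix C: Proofs of Theorems 3.1 and 3.2

For the targets (5), the two coordinates are independent. Each alternates between sticking periods of length $\varsigma$ and excursions of length $L=2\ell+2\epsilon\xi$, where $\mathbb P(\xi>t)=e^{-t^2/2}$. All these lengths are independent, and successive excursions have opposite signs. Write
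$$m=w+\mathbb EL,\qquad\tau^2=\operatorname{Var}L+\operatorname{Var}\varsigma,\qquad\alpha(s)=\mathbb Ee^{-sL},\qquad\phi(s)=\mathbb Ee^{-s\varsigma}.$$

Let $C$ be the autocovariance of $\operatorname{sign}(x_{1,t})$, which has mean zero. In stationarity, the coordinate is in an excursion with remaining length in $du$ with probability $\mathbb P(L>u)\,du/m$. Summing over the later excursions gives
$$m\int_0^\infty e^{-st}C(t)\,dt=\int_0^\infty\mathbb P(L>u)\Big\{\frac{1-e^{-su}}s-e^{-su}\frac{\phi(1-\alpha)}{s(1+\alpha\phi)}\Big\}du.$$
Because $L$ has a density, $1+\alpha\phi$ does not vanish on $\operatorname{Re}s\ge0$. The right side thus extends continuously to this closed half-plane. The spectral measure of $C$ therefore has density $\Psi/(2\pi)$, where, with $\alpha$ and $\phi$ evaluated at $\mathrm i\omega$,
$$\Psi(\omega)=\frac2{m\omega^2}\operatorname{Re}\Big\{1-\alpha+\frac{\phi(1-\alpha)^2}{1+\alpha\phi}\Big\}=\frac2{m\omega^2}\operatorname{Re}\frac{(1-\alpha)(1+\phi)}{1+\alpha\phi}. \tag{20}$$
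The autocovariance of $f_1(x_t)$ is $C^2$. By monotone convergence and Plancherel's theorem,
$$\sigma^2(f_1)=\int_{\mathbb R}C^2=\frac1\pi\int_0^\infty\Psi^2\,d\omega>0. \tag{21}$$

Write $\alpha\phi=e^{-\mathrm i\omega m}\gamma(\omega)$, where $\gamma(\omega)=\mathbb Ee^{-\mathrm i\omega(L+\varsigma-m)}$. Suppose that $m\to\infty$ with $\gamma$ fixed. For fixed odd $n$ and real $u$, a Taylor expansion at $\omega=n\pi/m+u/m^3$ gives
$$m^2(1+\alpha\phi)\to b_n+\mathrm iu,\qquad b_n=\tau^2n^2\pi^2/2. \tag{22}$$

*Proof of Theorem 3.1.* Consider a bounded regenerative process whose cycle length has all moments. Its asymptotic variance is the variance of the centered integral over a cycle, divided by the mean cycle length (Smith, 1955). Hence
$$\sigma^2(f_0)=\{(\mathbb EL)^2\operatorname{Var}\varsigma+w^2\operatorname{Var}L\}/m^3.$$
As $\ell\to\infty$, we have $\mathbb EL\to\infty$ with $\operatorname{Var}L$ fixed. The first limit follows, since $\operatorname{Var}\varsigma$ is $c(rw)w^2$ for the latent sampler and $w^2$ for the original.

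For the second limit, we show that either sampler satisfies
$$\sigma^2(f_1)\sim m^3/(15\tau^2)\qquad(\ell\to\infty). \tag{23}$$
The ratio then tends to $(\operatorname{Var}L+w^2)/\{\operatorname{Var}L+c(rw)w^2\}$, and $\operatorname{Var}L\to0$ as $\epsilon\to0$.

The function $\gamma$ does not depend on $\ell$. For some $\kappa>0$ it satisfies
$$|1-\gamma|\le\tau^2\omega^2/2,\qquad|\gamma'|\le\tau,\qquad1-|\gamma|\ge\kappa\min(\omega^2,1),$$
where the last bound holds because $L$ has a density. Put $Q=|1+\alpha\phi|=|e^{\mathrm i\omega m}+\gamma|$, so that $|\Psi|\le8/(m\omega^2Q)$. We take $m$ large throughout.

On $[0,\pi/(2m)]$ we have $Q\ge1$. The first form of (20) gives $\Psi=O(m)$ there, so this interval contributes $O(m)$ to (21).

Cover the remaining frequencies by the windows
$$W_n=\{\omega\ge\pi/(2m):|\omega-n\pi/m|\le\pi/m\},\qquad n=1,3,5,\dots$$
On $W_n$ we have $\omega\ge n\pi/(2m)$ and $Q\ge\kappa/m^2$. Split $W_n$ at $n\pi/m$, and let $\omega^*$ minimize $Q$ on one of the two parts. On that part,
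$$2Q(\omega)\ge Q(\omega)+Q(\omega^*)\ge(2m/\pi-\tau)|\omega-\omega^*|.$$
The two lower bounds on $Q$ give $\int_{W_n}Q^{-2}=O(m)$, uniformly in $n$. Hence $m^{-3}\int_{W_n}\Psi^2=O(n^{-4})$, uniformly in $m$, and we may take limits window by window.

Fix $n$ and substitute $\omega=n\pi/m+u/m^3$. Then $\alpha\to-1$ and $\phi\to1$, so (20) and (22) give
$$\frac{\Psi}{m^3}\to\frac8{n^2\pi^2}\,\frac{b_n}{b_n^2+u^2}.$$
On $W_n$ we have $m^2Q\ge\max\{\kappa,\,2|u|/\pi-\tau^2(n+1)^2\pi^2/2\}$, which justifies dominated convergence in $u$. Thus
$$m^{-3}\int_{W_n}\Psi^2\,d\omega\to\frac{64}{n^4\pi^4}\cdot\frac{\pi}{2b_n}=\frac{64}{n^6\pi^5\tau^2}.$$
Since $\sum_{n\text{ odd}}n^{-6}=\pi^6/960$, equation (21) yields (23). ∎

*Proof of Theorem 3.2.* Now the law of $L$ is fixed and $m\sim w\to\infty$.

For the original sampler, $\phi=1/(1+\mathrm i\omega w)$. Therefore
$$\Big|\frac{\phi}{1+\alpha\phi}\Big|=\frac1{|1+\mathrm i\omega w+\alpha|}\le\frac1{1+\operatorname{Re}\alpha}.$$
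This is bounded uniformly in $\omega$ and $w$, because $L$ has a density. The first form of (20) gives $|\Psi|=O\{m^{-1}\min(1,\omega^{-2})\}$. By (21), $\sigma_{\rm O}^2(f_1)=O(m^{-2})$.

For the latent sampler with $r=0$, we have $\phi=e^{-\mathrm i\omega w}$, and $\gamma$ does not depend on $w$. At $\omega=\pi/m+u/m^3$,
$$1-\alpha\sim\mathrm i\omega\,\mathbb EL,\qquad1+\phi\sim-\mathrm i\omega\,\mathbb EL.$$
By (20) and (22), $\Psi/m\to2(\mathbb EL)^2b_1/(b_1^2+u^2)$. Fatou's lemma in (21) gives
$$\liminf_{w\to\infty}m\,\sigma_0^2(f_1)\ge2(\mathbb EL)^4/b_1>0.$$
The ratio of the two variances is therefore at least a constant multiple of $w$. ∎

## References

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49, 1958–1981.

Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 1288–1320.

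Bierkens, J., Grazzi, S., van der Meulen, F. and Schauer, M. (2023). Sticky PDMP samplers for sparse and local inference problems. *Stat. Comput.* 33, 8.

Chevallier, A., Power, S., Wang, A. Q. and Fearnhead, P. (2024). PDMP Monte Carlo methods for piecewise smooth densities. *Adv. Appl. Probab.* 56.

Chin, A. and Nishimura, A. (2025). Smoothing out sticking points: sampling from discrete-continuous mixtures with dynamical Monte Carlo by mapping discrete mass into a latent universe. arXiv:2511.07340.

Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.* 83, 1023–1032.

Schassberger, R. (1978). Insensitivity of steady-state distributions of generalized semi-Markov processes. Part II. *Ann. Probab.* 6, 85–93.

Shiba, H., Hardcastle, L. and Kamatani, K. (2026). Sticky manifold piecewise deterministic Monte Carlo for Bayesian model averaging. arXiv:2611.17008.

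Smith, W. L. (1955). Regenerative stochastic processes. *Proc. Roy. Soc. London A* 232, 6–31.

van den Bergh, D. and Marsman, M. (2026). Accelerating Bayesian variable selection using piecewise deterministic Markov processes. arXiv:2608.27770.

Whitt, W. (1980). Continuity of generalized semi-Markov processes. *Math. Oper. Res.* 5, 494–501.
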